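# Linear Learning with Many States: The Worst-Case Share of the Bayesian Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

An unobserved state switches symmetrically among $K$ values, and a decision maker tries to match noisy signals of it. Simulations by Klumpp (2006) for $K\le 10$ indicate that exponential smoothing captures nearly all of the gain of Bayesian learning over random choice. We determine, up to constant factors, the share of this gain that linear learning can guarantee when $K$ is large. A linear rule may give each action an arbitrary affine score of the entire signal history, and it may be tuned to the environment. For every large $K$, we construct environments with weak signals and rare switches in which no such rule obtains more than a share of order $\ln\ln K/\sqrt{\ln K}$. Conversely, for every switching rate and signal precision in the model, choosing the most frequent signal in a window of suitable length obtains at least a share of this order. Thus no linear rule has a guarantee that is uniform in $K$, and moving windows are worst-case optimal among linear rules up to a constant factor.

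## 1 Introduction

A decision maker with finitely many actions can act well on wrong beliefs, provided that they put the right state first. Klumpp (2006) develops this observation in a symmetric model with $K$ switching states. He identifies parameters for which exponential smoothing reproduces the Bayesian decisions. For other parameters, with $K$ up to ten, his simulations credit the best smoothing rule with more than 98% of the Bayesian gain over random choice. Can this finding be turned into a guarantee for all environments, if necessary by admitting more elaborate linear rules?

Most related work is favorable to linear learning. Lathouwers and Bechhoefer (2017) compute when the Bayesian decision is just the last signal. Veliz-Cuba et al. (2016) find numerically that linear discounting of evidence is nearly optimal. Khasminskii and Zeitouni (1996) derive the Bayesian error rate for rare switches, and Zhao et al. (2026) attain an error of the same order with a linear recursion. The closest work is Pambukyan and Nersisyan (2026). For two symmetric states, Gaussian noise and rare switches, they show that the best uniform window has twice the Bayesian error, that exponential weights lose at most a factor $2\ln2$, and that two-block weights lose nothing to first order. They also quantify the losses of uniform windows with more states. For the detection of a single change, Srivastava and Wu (1993) show that exponential smoothing is less efficient than likelihood-based procedures. To our knowledge, no earlier work determines the worst case over environments, as a function of $K$, for the class of all linear rules.

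We show that the guaranteed share is of order $\ln\ln K/\sqrt{\ln K}$ for large $K$. The upper bound permits arbitrary weights, different weights for different actions, and unlimited memory. The lower bound holds for all switching rates and signal precisions, and a plain moving window attains it.

The obstacle to linear learning is uncertainty about the age of the current state. A Bayesian in effect examines windows of all lengths at once. A linear rule chooses each action on a convex set of signal histories. When signals are weak, such a set can do no better than a single weighted average, and a single average suits only a narrow range of ages.

Our proofs borrow several tools. The comparison of convex sets with weighted averages rests on Ehrhard's (1983) inequality, through a known concavity property (see, for example, Fogarty (2026), Lemma 3.1). To handle arbitrary weights we adapt the regularization of threshold functions of Servedio (2007) and Gopalan et al. (2010). The exponent that governs Bayesian accuracy is the usual Cramér exponent of a random linear recursion (Kesten (1973), Goldie (1991)).

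Section 2 sets up the model, and Section 3 states the main theorem. Sections 4 and 5 present its two halves. Section 6 discusses its scope. The proofs are in Appendix A.

## 2 The Environment and the Learning Rules

We use the model of Klumpp (2006). States, signals and actions lie in $\{1,\dots,K\}$. In each period the state moves, with probability $\varepsilon\in(0,1-1/K)$, to a uniformly chosen other state. The signal equals the state with probability $p\in(1/K,1)$ and takes each other value with probability $\hat p=(1-p)/(K-1)$. The agent acts before seeing the current signal, and she earns one if her action matches it and zero otherwise. Put

$$\theta=p-\hat p,\qquad \lambda=\frac{\varepsilon K}{K-1},\qquad \rho=1-\lambda,\qquad L=\frac p{\hat p}.$$

Equivalently, the state is *redrawn* uniformly with probability $\lambda$, and each signal is the state with probability $\theta$ and uniform noise otherwise. Every pair $(\theta,\lambda)\in(0,1)^2$ is admissible. A *regime* is a stretch between consecutive redraws.

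We take the process to be stationary, so that expected payoffs are long-run averages. At the decision date the state is $\omega$, and $x_j$ is the signal observed $j\ge1$ periods earlier. The number $\tau$ of signals observed in the current regime satisfies $\Pr[\tau=t]=\lambda\rho^t$ for $t\ge0$.

### 2.1 Bayesian learning

The *accuracy* of a decision rule $d$ is $A(d)=\Pr[d=\omega]$. The Bayesian maximizes her belief $\sigma_k=\Pr[\omega=k\mid x_1,x_2,\dots]$ and has accuracy $A^*=E\max_k\sigma_k>1/K$. No rule, randomized or not, is more accurate.

### 2.2 Linear learning

A *linear rule* chooses the action with the highest score

$$S_k=w_{k0}+\sum_{j\ge1}w_{kj}(x_j).$$

The $w_{k0}$ are constants, the $w_{kj}$ are arbitrary real functions, and the series converge almost surely. Ties are resolved by a priority order drawn independently of everything else.

Exponential smoothing has $w_{kj}(x)=\alpha(1-\alpha)^{j-1}\mathbf 1\{x=k\}$. The class also contains every stable linear recursion, of any dimension, that is driven by the indicator vectors of the signals and read out by affine scores. The *moving window* $W_T$ has $w_{kj}(x)=\mathbf 1\{x=k,\ j\le T\}$, no intercepts, and a uniformly random priority order.

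## 3 Relative Performance

A rule $d$ earns $1/K+\theta(A(d)-1/K)$ per period, and random choice earns $1/K$. Klumpp's share of the Bayesian gain is therefore

$$C^*(d)=\frac{A(d)-1/K}{A^*-1/K}.$$

Let $\varphi(K)=\ln\ln K/\sqrt{\ln K}$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Theorem 1.** *For all sufficiently large $K$,*

$$c\,\varphi(K)\ \le\ \inf_{\varepsilon,p}\ \sup_T\ C^*(W_T)\ \le\ \inf_{\varepsilon,p}\ \sup_{d\text{ linear}}C^*(d)\ \le\ C\,\varphi(K).$$

The rule is chosen after the environment, so the upper bound is not a cost of ignorance about $\varepsilon$ or $p$. The theorem follows from Propositions 4 and 5 below.

## 4 A Limit on All Linear Rules

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. With weak signals, the probability that a linear rule chooses a given action is controlled by one normalized set of weights, whatever the path of the state.

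**Lemma 2.** *Fix $K$ and $R$. Consider a linear rule with a fixed priority order that uses only $x_1,\dots,x_T$, where $T\le R/\theta^2$. There are random numbers $\beta_1,\dots,\beta_K\ge0$ with sum one, and random arrays $\zeta_k=(\zeta_{kj}(x))_{j\le T,\,x\le K}$ with Euclidean norm at most one and $\sum_x\zeta_{kj}(x)=0$, with the following property. Their joint law depends only on the rule and on $\theta$, and for every $k$ and every path $\omega_1,\dots,\omega_T$ of the states generating these signals,*

$$\Pr[d=k\mid\text{path}]\le E\,\Phi\Big(\Phi^{-1}(\beta_k)+\theta\sqrt K\sum_j\zeta_{kj}(\omega_j)\Big)+o(1).$$

*The error tends to zero as $\theta\to0$, uniformly over rules and paths.*

The next lemma bounds what one set of weights can achieve when the age of the regime is exponentially distributed. Put

$$\mu=\sqrt{2\ln\ln K},\qquad \eta_0=\frac1{1+\ln\ln K}.$$

**Lemma 3.** *Let $K$ be sufficiently large and $\frac12\sqrt{\ln K}\le b\le2\sqrt{\ln K}$. Every $w\in L^2(0,\infty)$ with $\|w\|\le1$ satisfies*

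$$\int_0^\infty e^{-y}\,\bar\Phi\Big(b-\mu\int_0^yw\Big)\,dy\le \frac{C}{\eta_0b}\,e^{-\eta_0b^2/2}.$$

Together the lemmas give the upper bound.

**Proposition 4.** *For every sufficiently large $K$ there is $\lambda_K>0$ such that, if $\lambda<\lambda_K$ and $K\theta^2=\mu^2\lambda$, every linear rule satisfies*

$$C^*(d)\le A(d)/A^*\le C\varphi(K).$$

Informally, the Bayesian's successes in these environments come from a range of ages about $1/\varphi(K)$ mean regime durations wide. A linear rule can cover only a bounded number of durations.

## 5 The Performance of Moving Windows

**Proposition 5.** *For every sufficiently large $K$ and all admissible $\varepsilon$ and $p$, there is a window length $T$ with $C^*(W_T)\ge c\,\varphi(K)$.*

The proof distinguishes environments by how much a regime reveals. When regimes reveal enough, we show that a window obtains the required share even against an agent who is told when the current regime began. In the remaining environments we estimate the Bayesian and the window separately.

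The comparison with the better informed agent also shows where large proportional losses can occur. With $A_W=\sup_TA(W_T)$, it gives, in every environment and for every $K$,

$$A^*\le A_W\big(1+\ln(1/A_W)\big).\tag{1}$$

So linear learning can lose an unbounded factor in accuracy only where even a Bayesian is rarely right.

## 6 Discussion: Scope and Extensions

Theorem 1 rules out a guarantee on $C^*$ that is uniform in $K$, however many linear statistics the agent keeps. The remedy need not be full Bayesian updating. The proof of Proposition 4 uses a simple non-linear rule, related to the cumulative sum test of Page (1954): look back until one signal value has been unusually frequent, and choose it. In those environments this rule is more accurate than every linear rule by a factor of at least $c/\varphi(K)$.

The theorem is asymptotic and $\varphi$ declines slowly, so there is no conflict with simulations for $K\le10$. The upper bound concerns the share of the gain and the ratio of accuracies. It does not concern the ratio of total payoffs, which is close to one when signals are very weak. We have not determined the best constants.

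## Appendix A: Proofs

Write $\ell=\ln K$ and $H(n,m)=n\ln(n/m)-n+m$. We use the standard bound $H(n,m)\ge(\sqrt n-\sqrt m)^2$. For $n\ge m$ we also use

$$H(n,m)\ge \frac{(n-m)^2}{2n},\qquad \Pr[\text{Poisson}(m)\ge n]\le e^{-H(n,m)}.$$

### A Poisson Clock

Attach to $x_1,x_2,\dots$ the successive arrival times of an independent Poisson process of rate $1/\lambda$. Clock time $y$ runs into the past. A rule that uses the clock is simply a randomized rule.

Call a signal *marked* if a redraw occurs between its period and the following one. Marks arrive at rate one, and the first arrives at time $Y$. Each marked signal opens an older regime, whose state is uniform and independent of the other regimes' states. Given the marks and the states, the unmarked signals of different values form independent Poisson processes. The rate of value $k$ is $r$ while the state is $k$, and $a$ otherwise, where

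$$a=\rho\hat p/\lambda,\qquad r=aL.$$

Let $N_k(y)$ count the signals of value $k$ up to time $y$. Put

$$\kappa=1+r-a,\qquad U(n,y)=n\ln L-\kappa y.$$

The convex function $b\mapsto a(L^b-1)-b\kappa$ equals $0$ at $b=0$, equals $-1$ at $b=1$, and tends to infinity. It therefore has a unique root $\nu>1$. Define

$$\eta=1-1/\nu,\qquad q=aL^\nu,\qquad D=H(q,a).$$

Then $q-a=\nu\kappa$ and $\nu U(q,1)=D$. Let $P_s$ be the law of a Poisson process $N$ of rate $s$. Up to a finite stopping time $y$,

$$\frac{dP_a}{dP_q}=e^{-\nu U(N(y),y)},\qquad e^{-y}\frac{dP_r}{dP_q}=e^{-(\nu-1)U(N(y),y)}.\tag{2}$$

Direct substitution gives

$$y+H(n,ry)=(\nu-1)U(n,y)+H(n,qy).\tag{3}$$

We shall need the following inequalities:

$$q-a\ge\nu,\qquad \eta D\ge1,\qquad D\ge\nu,\qquad \nu\le\frac{(q-a)^2}q\le2D,\qquad \nu\ln L\le\frac{2D}{q-a}.\tag{4}$$

The first holds because $\kappa\ge1$. The second is (3) at $(n,y)=(q,1)$. For the others put $v=L^\nu$. Since $\ln v\ge2(v-1)/(v+1)$, we have $D\ge\frac12(q-a)\ln v$, which is the last inequality. Since $D+H(a,q)=(q-a)\ln v$, it also gives $D\ge H(a,q)$. Finally, $H(a,q)=\nu(\kappa-a\ln L)\ge\nu$, and $\ln v\ge1-1/v$ gives $H(a,q)\le(q-a)^2/q\le 2D$.

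### Proof of Lemma 2

We use two published results.

- *Kolmogorov–Rogozin inequality* (Rogozin (1961)). Suppose that in a sum of independent variables, $J$ summands put mass at most $1-1/K$ on every closed interval of length $l$. Then the sum lies in any given interval of length $l'\ge l$ with probability at most $C(l'/l)\sqrt{K/J}$.
- *Ehrhard's inequality.* If $\gamma$ is standard Gaussian measure and $\mathcal A,\mathcal A'$ are nonempty convex sets, then for $0<t<1$,
$$\Phi^{-1}\gamma(t\mathcal A+(1-t)\mathcal A')\ge t\,\Phi^{-1}\gamma(\mathcal A)+(1-t)\,\Phi^{-1}\gamma(\mathcal A').$$

After changing the intercepts, assume $\sum_xw_{kj}(x)=0$. Regard $w_{kj}$ as a vector in $\mathbb R^K$. In this proof, implied constants may depend on $K$ and $R$.

**Step 1: Removing influential dates.** Put $\delta=\theta^{1/16}$ and $J=\lceil\theta^{-1/2}\rceil$. For a pair of actions $k,l$ and a set $\mathcal H$ of dates, write

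$$s_j=|w_{kj}-w_{lj}|/\sqrt K,\qquad s^2=\sum_{j\notin\mathcal H}s_j^2.$$

Start with $\mathcal H$ empty. As long as some pair has been charged fewer than $J$ times and has a date $j\notin\mathcal H$ with $s_j>\delta s$, add that date to $\mathcal H$ and charge the pair. At the end $|\mathcal H|\le K^2J$. Since $s$ only decreases, each pair is then of one of two kinds:

- (a) $s_j\le\delta s$ for all $j\notin\mathcal H$;
- (b) at least $J$ dates in $\mathcal H$ have $s_j>\delta s$.

Replace the signals at dates in $\mathcal H$ by independent uniform signals. This changes probabilities by at most $\theta|\mathcal H|=o(1)$.

**Step 2: A Gaussian model.** For $j\notin\mathcal H$, replace $w_{kj}(x_j)$ in every score by

$$K^{-1/2}\langle w_{kj},\,Z_j+\theta\sqrt K\,e_{\omega_j}\rangle,$$

where the $Z_j$ are independent standard normal vectors and $e_1,\dots,e_K$ are the unit vectors. We claim that the choice probabilities change by $o(1)$.

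The choice depends only on the signs of the differences $S_k-S_l=X+X'$. Here $X$ collects the intercepts and the dates in $\mathcal H$, and $X'$ collects the other dates. If $s=0$, then $X'=0$ in both models, so consider pairs with $s>0$. The mean of $X'$ is the same in both models, and its absolute value is at most $\theta\sqrt K\sum_{j\notin\mathcal H}s_j\le\sqrt{KR}\,s$. The covariance matrices of the variables $X'/s$ in the two models differ by $O(\theta)$, and the Gaussian one has unit diagonal.

For a pair of kind (b), Chebyshev's inequality gives $\Pr[|X'|\ge s/\delta]=o(1)$ in both models. Each of the $J$ charged terms of $X$ has standard deviation above $\delta s$. Every interval of length $\delta s$ therefore misses at least one of its $K$ equally likely outcomes. By the Kolmogorov–Rogozin inequality,

$$\Pr[|X|\le s/\delta]=O(\delta^{-2}J^{-1/2})=o(1).$$

In both models, then, the sign of the difference is that of $X$ with probability $1-o(1)$.

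For the pairs of kind (a), the vector of the variables $(X'-EX')/s$ is a sum of independent terms of size $O(\delta)$ in the original model. Take any sequence of rules and paths with $\theta\to0$, and pass to a subsequence on which the set of these pairs is constant and the covariances converge. By Lindeberg's theorem, the vectors in both models converge to the same Gaussian law. Its marginals are continuous, so the probabilities of products of half-lines differ by $o(1)$, uniformly in the endpoints. Conditioning on the signals in $\mathcal H$ proves the claim.

**Step 3: Convexity.** Fix the signals in $\mathcal H$. In the Gaussian model, action $k$ is chosen when $Z+h\in\mathcal A_k$, where $h_j=\theta\sqrt K e_{\omega_j}$. The sets $\mathcal A_k$ are convex and partition $\mathbb R^{TK}$. Put $\beta_k=\Pr[Z\in\mathcal A_k]$. If $\beta_k\in\{0,1\}$, take $\zeta_k=0$. Otherwise the function

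$$\psi(h)=\Phi^{-1}\big(\Pr[Z+h\in\mathcal A_k]\big),\qquad h\in\mathbb R^{TK},$$

is smooth, and it is concave by Ehrhard's inequality. The Neyman–Pearson lemma gives $\psi(h)\le\psi(0)+|h|$. Hence $\zeta_k=\nabla\psi(0)$ has norm at most one, and $\psi(h)\le\psi(0)+\langle\zeta_k,h\rangle$. Adding a constant to all coordinates of one $h_j$ leaves the scores unchanged, so $\sum_x\zeta_{kj}(x)=0$. Averaging over the signals in $\mathcal H$ completes the proof. ∎

### Proof of Lemma 3

Put $z=b-\mu\sqrt y$ and $m=\mu\eta_0b/2$. Since $1/\eta_0=1+\mu^2/2$,

$$z-\eta_0b=\mu(m-\sqrt y),\qquad y+\frac{z^2}2=\frac{\eta_0b^2}2+\frac{(z-\eta_0b)^2}{\eta_0\mu^2},\qquad \eta_0\mu^2\le2.$$

By the Cauchy–Schwarz inequality, the argument of $\bar\Phi$ is at least $z$.

The region $z<0$ contributes at most $e^{-b^2/\mu^2}\le e^{-\eta_0b^2/2}e^{-\eta_0^2b^2/2}$. The region where $z\ge0$ and $|z-\eta_0b|>\eta_0b/2$ has length at most $b^2$, and there the integrand is at most $e^{-\eta_0b^2/2}e^{-\eta_0^2b^2/8}$. Both contributions are negligible, because $\eta_0b\ge c\sqrt\ell/\ln\ell$.

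On the remaining interval $I$ we have $z\ge\eta_0b/2$ and $|\sqrt y-m|\le m/\mu^2\le m/2$. Let $f_y=\mathbf 1_{[0,y]}/\sqrt y$. Then

$$b-\mu\int_0^yw=z+\mu\sqrt y\,(1-\langle w,f_y\rangle)\ge z+\tfrac12\mu\sqrt y\,\|w-f_y\|^2.$$

Since $\bar\Phi(z+t)\le z^{-1}e^{-z^2/2-zt}$ for $t\ge0$, the integrand on $I$ is at most

$$\frac2{\eta_0b}\,e^{-\eta_0b^2/2}\exp\Big(-\frac{m^2}4\|w-f_y\|^2\Big).$$

Let $y_0$ minimize $\|w-f_y\|$ on $I$. For $y\in I$, the triangle inequality gives

$$\|w-f_y\|^2\ge\tfrac14\|f_y-f_{y_0}\|^2\ge\frac{|y-y_0|}{4\max(y,y_0)}\ge\frac{|y-y_0|}{9m^2}.$$

The last exponential is therefore at most $e^{-|y-y_0|/36}$, whose integral is $72$. ∎

### Proof of Proposition 4

The first inequality follows from $A(d)\le A^*$. For the second, fix a large $K$ and let $\lambda\to0$ with $K\theta^2=\mu^2\lambda$.

**Step 1: Bayesian accuracy.** We have $L\to1$ and $a(L-1)^2\to\mu^2$. Hence $a(L^b-1)-b\kappa$ tends to $b(\mu^2(b-1)/2-1)$. It follows that $\nu\to1+2/\mu^2$ and $\eta\to\eta_0$.

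Let $h=(2K)^{1/\nu}$. Consider the rule that runs the clock and chooses the first $k$ for which $e^{U(N_k(y),y)}\ge h$, acting arbitrarily if there is none. Before time $Y$, the counts coincide with independent Poisson processes, of rate $r$ for $\omega$ and of rate $a$ for the other values.

Under $P_a$, the process $e^{\nu U}$ is a martingale with mean one, so it reaches $h^\nu$ with probability at most $1/(2K)$. Under $P_q$, the process $U$ has positive drift, so $e^U$ crosses $h$ almost surely, at a value of at most $Lh$. By (2), the true state crosses before time $Y$ with probability at least $(Lh)^{1-\nu}$. By independence, for small $\lambda$,

$$A^*\ge\tfrac12(Lh)^{1-\nu}\ge\tfrac14K^{-\eta_0}.\tag{5}$$

**Step 2: Discarding the remote past.** Let $T_0=\lceil2\ell/\lambda\rceil$, and let $T+1$ be the first marked index exceeding $T_0$. Each of the events $T>2T_0$ and $\tau\ge T_0$ has probability at most $K^{-2}$.

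Condition on a value $T\le2T_0$, on the signals older than $x_T$, and on the priority order. These are independent of $\omega$ and of the marks up to $T_0$. The states of the regimes covering $x_1,\dots,x_T$ remain independent and uniform. The older signals only shift the intercepts. Lemma 2 therefore applies, with $T\theta^2\le R=6\mu^2\ell/K$.

**Step 3: Linear accuracy.** Given $\omega=k$ and $\tau=t<T_0$, split the shift in Lemma 2 as

$$\mu\sqrt\lambda\sum_{j\le t}\zeta_{kj}(k)+\xi.$$

The term $\xi$ comes from the older regimes. Given the marks and $\zeta_k$, it is a sum of independent centered terms, one for each regime. By the Cauchy–Schwarz inequality its variance is at most $T\theta^2$. Thus $|\xi|\le1/\ell$ except with probability $C\ell^4/K$.

Define $w_k(y)=\zeta_{k,\lceil y/\lambda\rceil}(k)/\sqrt\lambda$ for $0<y\le\lambda T$, and $w_k(y)=0$ otherwise. Then $\|w_k\|\le1$. For $y\in[\lambda t,\lambda t+\lambda)$, the first part of the shift differs from $\mu\int_0^yw_k$ by at most $\mu\sqrt\lambda$, which is below $1/\ell$ for small $\lambda$. Also $\rho^t\le2e^{-y}$ on this interval. Consequently

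$$A(d)\le\frac2K\,E\sum_k\int_0^\infty e^{-y}\,\bar\Phi\Big(-\Phi^{-1}(\beta_k)-\frac2\ell-\mu\int_0^yw_k\Big)dy+\frac{C\ell^4}K+o(1),$$

where the expectation also averages over the conditioning of Step 2.

At most $\sqrt K$ actions have $\beta_k>K^{-1/2}$, and they contribute at most $2K^{-1/2}$. For the others, raise $\beta_k$ to $\beta_k'=\max(\beta_k,1/K)$. Then $b=-\Phi^{-1}(\beta'_k)-2/\ell$ lies in the range of Lemma 3, and the usual normal tail estimate gives $e^{-b^2/2}\le C\sqrt\ell\,\beta'_k$. Since $\ell^{\eta_0}\le e$, the integral is at most $C\varphi(K)(\beta'_k)^{\eta_0}$.

As $\sum_k\beta'_k\le2$, Jensen's inequality gives $K^{-1}\sum_k(\beta'_k)^{\eta_0}\le(2/K)^{\eta_0}$. The terms $2K^{-1/2}$ and $C\ell^4/K$ are negligible against $\varphi(K)K^{-\eta_0}$. Hence $A(d)\le C\varphi(K)K^{-\eta_0}$ for all small $\lambda$, uniformly over linear rules. Comparing with (5) completes the proof. ∎

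### Proof of Proposition 5 and of (1)

Step 1 reduces the claim to a comparison of accuracies. Steps 2 and 3 treat the case $D\ge\ell^{1/5}$. Steps 4 to 6 treat the case $D<\ell^{1/5}$.

**Step 1: An agent who knows the age of the regime.** Let

$$\Lambda(n)=L^ne^{-(r-a)y},\qquad F(y)=E\max_k\Lambda(N_k),\qquad g(y)=e^{-y}F(y),$$

where $N_1,\dots,N_K$ are independent Poisson variables with mean $ay$. An agent who sees the clock and is told that $Y=y$ optimally chooses the most frequent signal before time $y$. Her accuracy is $F(y)/K$.

Now consider the window that covers clock time $[0,y]$. Its length is independent of states and signals, so its accuracy is at most $A_W$. On $Y>y$ its accuracy is $F(y)/K$. On $Y\le y$ its accuracy is at least $1/K$. Indeed, the current regime's signals arise from uniform ones by overwriting some of them with $\omega$. Before overwriting, the choice is independent of $\omega$, and overwriting can only help $\omega$. Therefore

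$$KA^*\le\int_0^\infty g(y)\,dy,\qquad KA_W\ge1+e^{-y}(F(y)-1)\ge g(y).\tag{6}$$

Since $F\le K$, we get $A^*\le\int_0^\infty\min(A_W,e^{-y})\,dy$, which is (1).

The function $F$ is the mean of a maximum of martingales, so it is nondecreasing. Independent increments give $F(y+y')\le F(y)F(y')$. If $F(1)\le2$, then

$$KA^*-1\le\sum_{j\ge1}e^{1-j}\big(F(1)^j-1\big)\le C\big(F(1)-1\big)\le C(KA_W-1),$$

and windows obtain a constant share. If $F(1)>2$, then (6) gives $KA_W-1\ge KA_W/4$. It thus suffices to prove

$$A_W\ge c\,\varphi(K)\,A^*.\tag{7}$$

**Step 2: Approximating $g$.** Put $H_+(n,m)=H(n,m)$ for $n>m$, and $H_+(n,m)=0$ otherwise. For real $n,y\ge0$, define the concave function

$$\Psi(n,y)=\min\{U(n,y),\ \ell-y-H_+(n,ry)\}.$$

Let $V\ge0$ be its supremum over integers $n\ge0$ and real $y\ge0$. We claim that

$$g(y)\le e^{-y}+(\ell+1)\sup_{n\text{ integer}}e^{\Psi(n,y)},\qquad \sup_yg(y)\ge c\,e^V/\ell.\tag{8}$$

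Write $N=N(y)$, and let $G=\sup_n\min\{\Lambda(n),KP_r[N\ge n]\}$, the supremum being over integers. We have

$$F(y)\le1+\int_1^\infty\min\{1,KP_a[\Lambda(N)>h]\}\,dh.$$

If $n$ is the least nonnegative integer with $\Lambda(n)>h$, then $P_a[\Lambda(N)>h]\le P_r[N\ge n]/h$. The integrand is therefore at most $G/h$. The part of the integral beyond $K$ is at most $KP_r[\Lambda(N)>K]\le G$. Hence $F(y)\le1+(\ell+1)G$, and the Poisson tail bound gives the first half of (8).

Conversely, fix $n$. If $P_a[N\ge n]\ge1/K$, some count reaches $n$ with probability at least $1/2$, so $F(y)\ge\Lambda(n)/2$. Otherwise, summing over the events that count $k$ alone reaches $n$ gives $F(y)\ge KP_r[N\ge n]/e$. Thus $F(y)\ge G/e$. Moreover, for integer $n$,

$$\Pr[\text{Poisson}(m)\ge n]\ge\frac{c\,e^{-H_+(n,m)}}{1+H_+(n,m)}.$$

By monotonicity it suffices to check this for $n\ge m$. Write $H=H(n,m)$ and $x=\ln(n/m)$. Then $H\ge n\min(x,x^2)/e$, so $x\le e(1+H)/\sqrt n$. By Stirling's formula, each value $n+j$ with $0\le j\le\sqrt n/(1+H)$ has probability at least $ce^{-H}/\sqrt n$, and we sum over these values. Since $H_+\le\ell$ wherever $\Psi\ge0$, the second half of (8) follows.

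Let $\Delta=3\ln\ell$, and call $(n,y)$ *nearly optimal* if $n$ is an integer and $\Psi(n,y)\ge V-\Delta$. Let $\mathcal Y$ be the set of times $y$ that occur in such pairs, and $|\mathcal Y|$ its measure. Use (8) on $[0,\ell]$, use $g(y)\le Ke^{-y}$ beyond $\ell$, and note that $g(0)=1$. Then (6) yields

$$A^*\le(|\mathcal Y|+C)\,A_W.\tag{9}$$

**Step 3: Few times are nearly optimal when $D\ge\ell^{1/5}$.** Put $y^*=\ell/D$ and $n^*=qy^*$. By (3), $\Psi(n^*,y^*)=\ell/\nu$. We first show, for every value of $D$, that

$$\Psi(n,y)\ge\ell/\nu-x\quad\Longrightarrow\quad x\ge0\ \text{ and }\ |y-y^*|\le C\big(x+\sqrt{xy^*}\big).\tag{10}$$

We may assume $n\ge ry$, since raising $n$ to $ry$ does not lower $\Psi$. By (3), the hypothesis gives

$$-x\le U-\ell/\nu\le x/(\nu-1),\qquad H(n,qy)\le\nu x.$$

In particular, $x\ge0$ and $|n-qy|\le2\sqrt{qy\nu x}+\nu x$. Now

$$y-y^*=\frac\nu D\Big(U-\frac\ell\nu\Big)-\frac{\nu\ln L}D\,(n-qy).$$

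By (4), the first term is at most $x$ in absolute value, and the second is at most $4\sqrt{xy}+2x$. This implies $y\le2y^*+22x$, and (10) follows.

Thus $\ell/\nu$ is the maximum of $\Psi$. By (6) and (8), in every environment,

$$A^*\le C\ell^2K^{-\eta}.\tag{11}$$

Now let $D\ge\ell^{1/5}$, so that $y^*\le\ell^{4/5}$, and let $(n,y)$ be nearly optimal. There are three cases.

*(i) $|n-n^*|\ge2$.* On the segment from $(n,y)$ to $(n^*,y^*)$, the half nearer to $(n^*,y^*)$ contains a point with integer first coordinate. Concavity gives $V\ge\frac12(\Psi(n,y)+\ell/\nu)$. Hence $\Psi(n,y)\ge\ell/\nu-2\Delta$.

*(ii) $n^*\ge\ell^{9/10}$.* Evaluating $\Psi$ at $(\lfloor n^*\rfloor,\lfloor n^*\rfloor/q)$ gives $V\ge\ell/\nu-\ell^{1/10}$.

In both of these cases, (10) gives $|y-y^*|\le C\ell^{9/20}$.

*(iii) Otherwise.* Then $n$ is one of at most four integers below $2\ell^{9/10}$. If $n=0$, then $y\le\Delta$. If $n\ge1$, let $y_0>0$ maximize $\Psi(n,\cdot)$. The function $y+\Psi(n,y)$ is concave in $\ln y$, with slopes at most $n$, and $y_0$ is a supergradient at the point $\ln y_0$. Hence $y_0\le n$ and $\Psi(n,y)\le\Psi(n,y_0)-H(y_0,y)$. It follows that $|\sqrt y-\sqrt{y_0}|\le\sqrt\Delta$.

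Altogether $|\mathcal Y|\le C\ell^{9/20}\sqrt{\ln\ell}$, and (9) implies (7).

**Step 4: Bayesian accuracy when $D<\ell^{1/5}$.** From now on $D<\ell^{1/5}$, so (4) gives

$$\nu\le\ell^{1/5},\qquad\eta\ge\ell^{-1/5},\qquad L^\nu\le e^{2\ell^{1/5}},\qquad\ell^{4/5}\le y^*\le\ell.$$

We show that

$$A^*\le3\nu K^{-\eta}.\tag{12}$$

This step is in discrete time. Let

$$M_t^k=\big(\rho(1-\theta)\big)^tL^{\#\{j\le t:\,x_j=k\}}.$$

Let $Q_t$ be the law under which $x_1,\dots,x_t$ are independent and uniform, and the older signals form an independent stationary stream. Conditioning on $\omega$ and $\tau$, the Bayesian rule $d$ satisfies

$$A^*=\frac\lambda K\sum_{t\ge0}E_{Q_t}\big[M_t^{d}\big].\tag{13}$$

Note that $\rho(1-\theta)=1-\lambda\kappa=K\lambda a$. For uniform signals and $1\le b\le\nu$, we therefore have

$$\|M_1^k\|_b\le1-\lambda\kappa+\lambda a\,\frac{L^b-1}b\le1-\lambda\,\frac{\nu-b}{\nu-1}.\tag{14}$$

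The first inequality uses $(1+x)^{1/b}\le1+x/b$. The second holds because $(L^b-1)/b$ is convex in $b$ and the two sides agree at $b=1$ and $b=\nu$. Also $E M_1^k=\rho$.

Put $T=\lceil2\ell/\lambda\rceil$. The terms of (13) with $t>T$ sum to at most $K^{-2}$. In the other terms we replace $Q_t$ by $Q_T$, at a cost that we now bound.

The Bayesian forecast of the next signal is $\hat p+\theta\sigma_k$. Its relative entropy with respect to the uniform distribution is at most the chi-square divergence, which is at most $K\theta^2\max_k\sigma_k$. The chain rule therefore gives

$$\mathrm{KL}(Q_t\,\|\,Q_T)\le TK\theta^2A^*.$$

Since $q>1$, we have $\lambda\le1/(Ka)\le L^\nu/K\le\frac12$. Using (4),

$$K\theta^2/\lambda\le a(L-1)^2/\rho\le 2(q-a)^2/a\le4DL^\nu.$$

By (11) and Pinsker's inequality, the total variation distance between $Q_t$ and $Q_T$ is at most $\exp(-\ell^{4/5}/4)$. By (14), $\|\max_kM_t^k\|_\nu\le K^{1/\nu}$ under $Q_t$. Hölder's inequality, applied to the measure $(Q_t-Q_T)_+\le Q_t$, gives

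$$E_{Q_t}[M^d_t]-E_{Q_T}[M^d_t]\le K^{1/\nu}\exp(-\ell^{3/5}/4).$$

The total cost of the replacement is at most $4\ell\exp(-\ell^{3/5}/4)K^{-\eta}$.

What remains of (13) is at most $K^{-1}E\max_kR^k$, where $R^k=\lambda\sum_{t\ge0}M_t^k$ and all signals are now independent and uniform. For any $h\ge1$, this is at most $h/K+E(R-h)_+$, where $R=R^1$.

We have $ER=1$, and $R$ has the law of $\lambda+MR$, where $M$ is an independent copy of $M_1^1$. Let $\chi(x)=\min(x,h^{1-\nu}x^\nu)$. Bounding $\chi(\lambda+MR)$ by the branch that is active at $R$, and using $EM=\rho$ and $EM^\nu\le1$, we obtain

$$E[\chi(\lambda+MR)-\chi(R)\mid R]\le\begin{cases}-\lambda(R-1),&R\ge h,\\ \nu\lambda h^{1-\nu}E[(\lambda+MR)^{\nu-1}\mid R],&R<h.\end{cases}$$

The left side has mean zero, so $E(R-h)_+\le\nu h^{1-\nu}ER^{\nu-1}$. If $\nu\le2$, then $ER^{\nu-1}\le1$ by Jensen's inequality. If $\nu>2$, then Minkowski's inequality and (14) give $\|R\|_{\nu-1}\le\nu-1$. In both cases $ER^{\nu-1}\le\nu^{\nu-1}$. Taking $h=\nu K^{1/\nu}$ gives $h/K+E(R-h)_+\le2\nu K^{-\eta}$, and (12) follows.

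**Step 5: Choosing a window.** Let $n=\lceil n^*\rceil$ and $B=(q-a)\sqrt n/q$. Since $y^*\le n/q\le y^*+1$, (4) gives

$$\ell^{4/5}\le B^2\le3\ell.$$

Define $y$ by $\nu U(n,y)=\ln(4K/B)$. We have $\nu U(n,n/q)\in[\ell,\ell+D]$, and $\nu U(n,\cdot)$ has slope $-(q-a)$. Therefore

$$|y-n/q|\le\frac{D+\ln(4B)}{q-a}\le\frac{\sqrt n}q.$$

In particular, $\ell^{4/5}/2\le y\le3\ell$.

Let $f$ be the density of the $n$th arrival under $P_q$. By Stirling's formula, $f\le q/\sqrt n$ everywhere, and $f(s)\ge cq/\sqrt n$ for $|s-n/q|\le2\sqrt n/q$. By (2),

$$P_a[N(y)\ge n]=\int_0^ye^{-\nu U(n,s)}f(s)\,ds\le\frac{e^{-\nu U(n,y)}}B=\frac1{4K}.\tag{15}$$

Let $\mathcal E$ be the event that the $n$th signal of value $\omega$ arrives before $\min(y,Y)$. Using (2) again and integrating over $[y-\sqrt n/q,\,y]$,

$$\Pr[\mathcal E]=\int_0^ye^{-(\nu-1)U(n,s)}f(s)\,ds\ge c\Big(\frac BK\Big)^\eta\min\Big\{1,\frac1{\eta B}\Big\}.\tag{16}$$

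Given $\mathcal E$, the marks after that arrival form a Poisson process of rate one. The following statements all hold with conditional probability tending to one as $K\to\infty$:

- There are at most $\ell^2$ marks in $[0,y]$.
- The regimes opened by these marks have distinct states, and the marked signals have distinct values.
- None of these regimes lasts longer than $y/4$.

Indeed, the successive failure probabilities are at most $3/\ell$, $\ell^4/K$ and $ye^{-y/4}$. Condition on the marks, states and marked signals, and assume that these statements hold.

A value other than $\omega$ that is neither an older state nor a marked signal has a Poisson count with mean $ay$. By (15), all such counts are below $n$ with probability at least $3/4$.

There are at most $2\ell^2$ further values other than $\omega$. The count of each is at most one plus a Poisson variable with mean

$$m\le ay+\tfrac14(r-a)y\le qy-\tfrac34(q-a)y.$$

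Since $qy\le n+\sqrt n$ and $(q-a)y\ge B\sqrt n/2$, we have $n-1-m\ge B\sqrt n/4$. So each of these counts reaches $n$ with probability at most $e^{-B^2/32}$.

Given $\mathcal E$, the window covering $[0,y]$ therefore chooses $\omega$ with probability at least $1/2$. Hence $A_W\ge\Pr[\mathcal E]/2$.

**Step 6: Comparison.** By (12) and (16),

$$\frac{A_W}{A^*}\ge\frac c\nu\,\min\Big\{B^\eta,\ \frac{B^\eta}{\eta B}\Big\}.$$

If $\nu\le2$, use $B^\eta/\eta\ge e\ln B$. The ratio is then at least $c\ln B/B\ge c\,\varphi(K)$. If $\nu>2$, then $\eta>1/2$, and the ratio is at least $cB^{-1/2}/\nu\ge c\,\ell^{-9/20}\ge c\,\varphi(K)$. This proves (7). ∎
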